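\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\usepackage{algorithm}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\tilde{\mathbf{u}}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}
\begin{frontmatter}
\title{A complete family of predictive stability filters for nonlinear systems with disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Predictive stability filters impose the decrease of a chosen cost and may therefore override controllers that are both safe and stabilizing. For continuous nonlinear systems with compact constraints and a robustly recursively feasible safety filter, we give a stability filter that uses one additional scalar state and no Lyapunov function. It guarantees robust asymptotic stability for arbitrary proposed inputs if the nominal fallback dynamics, closed under limits, are asymptotically stable. This contains the theorem of Didier et al.\ (2024). If the origin is interior to the feasible set, the family is also complete: every controller that respects the safety filter and is input-to-state stabilizing with fading memory runs without intervention under a suitable tuning. For linear systems with convex constraints and a convex additive disturbance set containing a ball around the origin, a single rescaled safety filter is exponentially stabilizing and passes all robustly safe static linear feedbacks, with a worst-case optimal bound. For linear feedbacks with $d$ steps of memory, the best worst-case contraction factor is $1-e^{-\Theta(\sqrt d)}$.
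\end{abstract}
\begin{keyword}
Safety Filters, Robust Model Predictive Control, Input-to-State Stability
\end{keyword}
\end{frontmatter}

\section{Introduction}
A predictive safety filter sits between a plant and a controller that cannot be trusted, such as a human or a learning algorithm \citep{Wabersich2021}. It accepts a proposed input if the input can be continued to a feasible model predictive control (MPC) plan, and corrects it otherwise. Since this does not exclude oscillations within the constraints, \citet{Didier2024} add a decrease constraint on an MPC cost. Their main result, Theorem~12, states that the system state and the warmstart are then robustly asymptotically stable, whatever inputs are proposed.

Stability is only half of what is asked of a filter, which should also leave good controllers alone. In lane keeping, two attentive drivers may return to the lane center along very different paths, and there need not be any cost that decreases along both. A filter built on one cost then keeps correcting at least one driver who needs no help.

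In this work, we show that the stability guarantee can be obtained without choosing such a cost, and we determine which controllers can be left alone.

\subsection{Related work and contribution}
The analysis of \citet{Didier2024} builds on suboptimal MPC \citep{Allan2017}. \citet{Milios2024} use a time-varying bound on a cost that still decreases monotonically, and \citet{Clement2026} allow a tolerance proportional to the previous stage cost. Both prove nominal results, the former with a remark on tube-based extensions. Closest to our aim are \citet{Saccani2026}, who let the cost increase while the proposed input is large. They prove that this can strictly enlarge the set of closed-loop trajectories. Their stability theorem concerns undisturbed systems and square-summable proposals, and they do not show that all stabilizing controllers are admitted. Parameterizations of all stabilizing controllers are known for unconstrained systems \citep{Furieri2022}.

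For a continuous system with a compact, robustly recursively feasible safety filter, we prove the following.

\textit{i)} Robust asymptotic stability holds for arbitrary proposals without a stage cost, a terminal cost or a second warmstart. It suffices that the limiting nominal fallback dynamics are asymptotically stable. The assumptions of \citet{Didier2024} imply this condition, and it is necessary if the fallback is a continuous warmstart (Theorem~\ref{thm:main}).

\textit{ii)} If the origin is interior to the feasible set, every safe and robustly stabilizing controller is passed unchanged under some tuning (Theorem~\ref{thm:main}). The tuning must in general depend on the controller. Near the origin, however, one tuning serves all exponentially input-to-state stabilizing feedbacks and all closed loops that, together with a Lyapunov function, are definable in $\mathbb{R}_{\mathrm{an},\exp}$ (Corollary~\ref{cor:fixed}).

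\textit{iii)} For linear systems with convex sets and the origin interior to the disturbance set, rescaling the constraints gives one exponentially stabilizing filter that passes all safe static linear feedbacks (Theorem~\ref{thm:linear}). If the origin is also interior to the feasible set, we find the worst-case price of passing linear feedbacks with delay (Theorem~\ref{thm:delay}).

Several ingredients are known. Reverting to a trusted controller is the Simplex principle \citep{Sha2001}. Vanishing relaxations and envelopes appear in \citet{Lazar2009} and \citet{He2025}. Lemma~\ref{lem:memory} is a version of the fading memory descriptions of input-to-state stability in \citet{Praly1996} and \citet{Gruene2002}. Proposition~\ref{prop:fallback} is a robustness argument of the kind found in \citet{Kellett2004}. Section~\ref{sec:linear} uses the scaling of invariant sets \citep{Blanchini1994,Shamma1996} and a zoom variable as in \citet{Brockett2000}. Our contribution is the resulting filters, their completeness, and the optimal bounds.

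Section~\ref{sec:prelim} gives the setting, Section~\ref{sec:filter} the filter and Section~\ref{sec:main} its analysis. Section~\ref{sec:linear} treats linear systems.

\subsection{Notation}
The Euclidean norm and the induced matrix norm are written $\|\cdot\|$. Finite input sequences are identified with stacked vectors, while $\|\bw\|=\sup_k\|w(k)\|$ for disturbance signals. For a convex set $\mathcal{A}\ni0$, let $|x|_{\mathcal{A}}=\inf\{t>0\mid x\in t\mathcal{A}\}$. A set $\cR$ is star-shaped if $t\cR\subseteq\cR$ for all $t\in[0,1]$. The concave $\mathcal{K}_\infty$ functions form the class $\cC$. They satisfy
\begin{equation}\label{eq:concave}
a\chi(t)\le\chi(at),\qquad a\in[0,1].
\end{equation}

\section{Preliminaries}\label{sec:prelim}
We study the system
\begin{equation}\label{eq:system}
x^+=f(x,u,w),\qquad w\in\cW,
\end{equation}
with $x\in\mathbb{R}^n$ and constraints $(x,u)\in\cZ$. A predictive safety filter with horizon $N$ minimizes an objective $J(\bv,p)$ over plans $\bv=(v_0,\dots,v_{N-1})$ subject to
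\begin{equation}\label{eq:safety}
\begin{aligned}
&z_0=x,\quad z_{i+1}=f(z_i,v_i,0),\\
&(z_i,v_i)\in\Omega_i\ \ (0\le i<N),\quad z_N\in\cZ_f,
\end{aligned}
\end{equation}
where $\Omega_i\subseteq\cZ$. Typically $p$ is the proposed input and $J=\|v_0-p\|^2$. Let $\cF$ be the set of pairs $(x,\bv)$ satisfying \eqref{eq:safety}. Its projections onto $(x,v_0)$ and onto $x$ are denoted by $\cS$ and $\cX$.

\begin{assum}[Robust safety filter]\label{ass:safety}
The function $f$ is continuous and $f(0,0,0)=0$. The sets $\cW$, $\Omega_i$ and $\cZ_f$ are compact and contain the origin. There is a map $g:\cF\times\cW\to\cF$ such that the state component of $g((x,\bv),w)$ is $f(x,v_0,w)$.
\end{assum}

The set $\cF$ is then compact and contains the origin. The second component of $g$ is the next warmstart, as provided by constraint tightening methods such as \citet{Chisci2001}. It need not be continuous. As in \citet{Didier2024}, the state is measured and each disturbance is known one step after it acts.

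We call a difference inclusion $y^+\in H(y,w)$ \emph{robustly asymptotically stable} on a robustly invariant set if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal{K}$ such that all solutions in this set satisfy
\begin{equation}\label{eq:ras}
\|y(k)\|\le\beta(\|y(0)\|,k)+\gamma(\|\bw\|).
\end{equation}

\section{Predictive stability filter}\label{sec:filter}
Let $s=(x,\bu)\in\cF$ consist of the state and the warmstart. Fix a \emph{fallback set} $\cU_0(s)$ with
\[
\bu\in\cU_0(s)\subseteq\{\bv\mid(x,\bv)\in\cF\}.
\]
The simplest choice is $\cU_0(s)=\{\bu\}$. If a Lyapunov constraint is available, all plans that satisfy it may be included.

For a forgetting factor $\lambda\in(0,1)$, the filter stores a scalar $b\ge0$ with
\begin{equation}\label{eq:budget}
b^+=\max\{\lambda b,\|w\|\}.
\end{equation}
Given a tuning $\chi\in\cC$, it solves
\begin{subequations}\label{eq:filter}
\begin{align}
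\min_{\bv}\ \ &J(\bv,p)\\
\text{s.t.}\ \ &(x,\bv)\in\cF,\\
&\|(x,\bv)\|\le\chi(b)\quad\text{or}\quad\bv\in\cU_0(s).\label{eq:or}
\end{align}
\end{subequations}
Within the ball of radius $\chi(b)$, only safety is required. The ball grows after a disturbance and shrinks otherwise. For $\cU_0(s)=\{\bu\}$, one solves the safety filter problem with one more convex constraint and compares the result, if there is one, with the warmstart.

\begin{algorithm}
\caption{Online operation}\label{alg:online}
Choose $\bu$ with $(x,\bu)\in\cF$ and set $b=\|x\|$. Then repeat:
\begin{enumerate}
\item Receive $p$ and compute a feasible plan $\bv$ of \eqref{eq:filter}.
\item Apply $v_0$ and observe $x^+$ and $w$.
\item Set $s\leftarrow g((x,\bv),w)$ and update $b$ by \eqref{eq:budget}.
\end{enumerate}
\end{algorithm}

\section{Main theoretical result}\label{sec:main}
We first state the stability assumption and define what it means to pass a controller. The \emph{fallback dynamics} are
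\begin{equation}\label{eq:fallback}
s^+\in H_0(s,w)\coloneqq\{g((x,\bv),w)\mid\bv\in\cU_0(s)\}.
\end{equation}
Let $\cG$ be the set of limits of pairs $(s_i,s_i^+)$ with $s_i^+\in H_0(s_i,w_i)$ and $w_i\to0$ in $\cW$. This set is closed. A \emph{$\cG$-path} is a sequence whose consecutive pairs lie in $\cG$. Every finite $\cG$-path can be continued indefinitely.

\begin{assum}[Nominal fallback]\label{ass:fallback}
The origin is Lyapunov stable for $\cG$-paths, and every infinite $\cG$-path converges to it.
\end{assum}

If $\cU_0(s)=\{\bu\}$ and $g$ is continuous, this says that $s^+=g(s,0)$ is asymptotically stable on $\cF$. For example, it holds when $g$ is continuous and the nominal warmstart is a shift padded with zeros under the terminal constraint $\cZ_f=\{0\}$. This case is excluded in \citet{Didier2024}.

By a \emph{controller} we mean any causal rule for choosing $u(k)$, possibly dynamic, time-varying or set-valued, together with a set of initial states in $\cX$. Its \emph{runs} are the trajectories that it generates without a filter, for all disturbances in $\cW$. For a run, put $\omega_{-1}=\|x(0)\|$, $\omega_j=\|w(j)\|$ for $j\ge0$, and
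\begin{equation}\label{eq:tk}
t_k=\max_{-1\le j<k}\lambda^{k-1-j}\omega_j .
\end{equation}
In Algorithm~\ref{alg:online} we have $b(k)=t_k$.

\begin{defn}[Safe and stabilizing controllers]\label{def:controller}
A controller is \emph{safe} if $(x(k),u(k))\in\cS$ along all its runs. It is \emph{robustly stabilizing} if there is $\beta\in\mathcal{KL}$ such that all its runs satisfy
\[
\|(x(k),u(k))\|\le\max_{-1\le j<k}\beta(\omega_j,k-1-j).
\]
It has \emph{modulus} $\chi_\pi\in\cC$ if all its runs satisfy $\|(x(k),u(k))\|\le\chi_\pi(t_k)$.
\end{defn}

Safety thus means that the safety filter \eqref{eq:safety} never has to intervene. A controller with a modulus is robustly stabilizing, with $\beta(r,k)=\chi_\pi(\lambda^kr)$.

\begin{defn}[Passing]
A filter \emph{passes} a run if at each time $k$ it has a feasible plan with $v_0=u(k)$, regardless of the initial warmstart and of which such plans were selected earlier. It passes a controller if it passes all its runs.
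\end{defn}

If $\|v_0-p\|^2$ is minimized, a controller that is passed is never modified. The following lemma explains why one scalar is enough memory for the filter.

\begin{lem}\label{lem:memory}
Consider a family of pairs of sequences $(y(k))_{k\ge0}$ and $(\omega_j)_{j\ge-1}$, with $\|y(k)\|\le D$ and $\omega_j\ge0$. Suppose that for every $\varepsilon>0$ there are $T\in\mathbb{N}$ and $\delta>0$ such that, throughout the family, $\|y(k)\|\le\varepsilon$ whenever
\begin{equation}\label{eq:window}
\omega_j\le\delta\quad\text{for all}\quad\max\{-1,k-T\}\le j<k.
\end{equation}
Then for every $\lambda\in(0,1)$ there is $\chi\in\cC$ with $\chi(t)\ge t$ and $\|y(k)\|\le\chi(t_k)$, where $t_k$ is given by \eqref{eq:tk}.
\end{lem}
\begin{pf}
If $t_k\le\lambda^T\delta$, then \eqref{eq:window} holds. In every case, therefore, $\|y(k)\|\le\varepsilon+Dt_k/(\lambda^T\delta)$. Take
\[
\chi(t)=t+\inf_{\varepsilon>0}\Big(\varepsilon+\frac{Dt}{\lambda^{T(\varepsilon)}\delta(\varepsilon)}\Big).
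\]
The infimum is concave and nondecreasing, vanishes at $0$ and tends to zero as $t\to0$. Hence $\chi\in\cC$. \hfill$\qed$
\end{pf}

Definition~\ref{def:controller} covers the usual stability notion. Suppose that a time-invariant controller with internal state $\eta$ makes $y=(x,u,\eta)$ robustly asymptotically stable on a bounded set, and is initialized with $\|y(0)\|\le\alpha(\|x(0)\|)$ for some $\alpha\in\mathcal{K}$. Applying \eqref{eq:ras} from time $\max\{0,k-T\}$ verifies the hypothesis of Lemma~\ref{lem:memory}, so the controller has a modulus.

\begin{prop}\label{prop:fallback}
Under Assumptions~\ref{ass:safety} and~\ref{ass:fallback}, there is $\chi_0\in\cC$ with $\chi_0(t)\ge t$ such that every solution of \eqref{eq:fallback} satisfies
\begin{multline}\label{eq:chi0}
\|s(k)\|\le\chi_0\Big(\max\Big\{\lambda^{2k}\|s(0)\|,\\
\max_{0\le j<k}\lambda^{k-1-j}\|w(j)\|\Big\}\Big).
\end{multline}
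\end{prop}
\begin{pf}
Fix $\varepsilon>0$. Choose $r>0$ such that $\cG$-paths starting in $\{\|s\|<r\}$ remain in $\{\|s\|\le\varepsilon/2\}$. There is $T$ such that every $\cG$-path with $T$ steps meets $\{\|s\|<r\}$. Otherwise, compactness and a diagonal argument would give an infinite $\cG$-path avoiding this set. Thus a $\cG$-path ends in $\{\|s\|\le\varepsilon/2\}$ if it has $T$ steps or starts at the origin.

We claim that the hypothesis of Lemma~\ref{lem:memory} holds for this $T$ and some $\delta$, with $y=s$, $\omega_{-1}=\|s(0)\|$ and $\omega_j=\|w(j)\|$. If not, there are $\delta_i\to0$ and solution segments with disturbances bounded by $\delta_i$ that end in $\{\|s\|>\varepsilon\}$. Each segment either has $T$ steps, or has fewer steps and starts within $\delta_i$ of the origin. A subsequence of segments of equal length converges to a $\cG$-path, which contradicts the preceding paragraph.

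Now apply Lemma~\ref{lem:memory} with $\lambda^2$ in place of $\lambda$, and use $\lambda^2\le\lambda$ in the disturbance terms. \hfill$\qed$
\end{pf}

Next we show that the setting of \citet{Didier2024} is a special case. We read their hypotheses as the first step of their proof does: the switched warmstart is feasible, and every feasible plan satisfies the Lyapunov constraint relative to itself. Their admissible set is then $\cF$, and their warmstart defines a map $g$ as in Assumption~\ref{ass:safety}.

\begin{prop}\label{prop:source}
Let the hypotheses of \citet[Theorem~12]{Didier2024} hold with $\rho\in[0,1)$, and let $\cU_\rho(s)$ be the feasible set of their filter. Then Assumption~\ref{ass:fallback} holds for $\cU_0(s)=\cU_\rho(s)\cup\{\bu\}$.
\end{prop}
\begin{pf}
Their MPC cost $V$ is continuous and positive definite on $\cF$. Their terminal cost $m$ is continuous with $m(0)=0$, and $0\in\inte\cZ_f$. Their first candidate defines a continuous successor map $g_c$. Their Lyapunov constraint and candidate decrease condition give
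\[
V(g_c((x,\bv),0))\le V(s)-(1-\rho)\alpha_l(\|x\|)
\]
for all $\bv\in\cU_0(s)$, where $\alpha_l\in\mathcal{K}_\infty$. Their switching rule ensures $V\circ g\le V\circ g_c$, and also $V(s^+)\le m(x^+)$ whenever $x^+\in\cZ_f$.

Pass to the limit along a subsequence on which the plans converge. Every $(s,s^+)\in\cG$ then satisfies
\[
V(s^+)\le V(s)-(1-\rho)\alpha_l(\|x\|),
\]
and $V(s^+)\le m(x^+)$ if $x^+\in\inte\cZ_f$. The first inequality gives Lyapunov stability and $x(k)\to0$. The second then gives $V(s(k))\to0$, hence $s(k)\to0$. \hfill$\qed$
\end{pf}

\begin{thm}[Stability and completeness]\label{thm:main}
Let Assumption~\ref{ass:safety} hold and fix $\lambda\in(0,1)$.

\textup{(i) Stability.} Let Assumption~\ref{ass:fallback} hold. For every $\chi\in\cC$, problem \eqref{eq:filter} is recursively feasible on $\cF\times[0,\infty)$ and the constraints $\cZ$ are satisfied. For all disturbances in $\cW$ and all choices of feasible plans,
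\begin{equation}\label{eq:main}
\|s(k)\|\le\chi_0\big(\max\{\lambda^k\|s(0)\|,\,b(k),\,\chi(b(k))\}\big).
\end{equation}
In particular, $(s,b)$ is robustly asymptotically stable on $\cF\times[0,\infty)$.

\textup{(ii) Completeness.} Let $0\in\inte\cF$. Every safe and robustly stabilizing controller has a modulus. There is $c\ge1$, depending only on $\cF$, such that Algorithm~\ref{alg:online} with $\chi=c\chi_\pi$ passes every safe controller with modulus $\chi_\pi$.

\textup{(iii) Necessity.} Let $\cU_0(s)=\{\bu\}$. If Assumption~\ref{ass:fallback} holds and $0\in\inte\cF$, then every controller that Algorithm~\ref{alg:online} passes for some $\chi$ is safe and robustly stabilizing. If $g$ is continuous, then Assumption~\ref{ass:fallback} is necessary for any filter that always admits the warmstart to guarantee \eqref{eq:ras} for $s$ on $\cF$.
\end{thm}
\begin{pf}
(i) The warmstart is always feasible, $g$ maps into $\cF$, and $\Omega_0\subseteq\cZ$. This proves recursive feasibility and constraint satisfaction.

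Fix $k$. If $\bv(j)\in\cU_0(s(j))$ for all $j<k$, then \eqref{eq:main} follows from \eqref{eq:chi0}. Otherwise, let $j<k$ be the last time at which $\bv(j)\notin\cU_0(s(j))$, and put $s'=(x(j),\bv(j))$. By \eqref{eq:or}, $\|s'\|\le\chi(b(j))$. Since $\bv(j)\in\cU_0(s')$, the sequence $s',s(j+1),\dots,s(k)$ solves \eqref{eq:fallback}. Hence
\[
\|s(k)\|\le\chi_0\big(\max\{\lambda^{k-j}\chi(b(j)),\,b(k)\}\big).
\]
By \eqref{eq:concave} and \eqref{eq:budget},
\[
\lambda^{k-j}\chi(b(j))\le\chi(\lambda^{k-j}b(j))\le\chi(b(k)),
\]
which proves \eqref{eq:main}. Moreover, $b(k)\le\max\{\lambda^kb(0),\|\bw\|\}$. With $\bar\chi(t)=t+\chi_0(t+\chi(t))$, we obtain
\[
\|(s(k),b(k))\|\le\bar\chi\big(\lambda^k\|(s(0),b(0))\|\big)+\bar\chi(\|\bw\|).
\]

(ii) Let $D$ bound the norms on $\cF$ and $\cW$. For a safe and robustly stabilizing controller, choose $T$ and $\delta$ with $\beta(D,T)\le\varepsilon$ and $\beta(\delta,0)\le\varepsilon$. Lemma~\ref{lem:memory} then gives a modulus.

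Let $\cF$ contain the closed ball of radius $r>0$ around the origin, and put $c=\max_{s\in\cF}\|s\|/r$. Every $(x,u)\in\cS$ has a plan with
\begin{equation}\label{eq:smallplan}
v_0=u,\quad(x,\bv)\in\cF,\quad\|(x,\bv)\|\le c\|(x,u)\|.
\end{equation}
Indeed, take $\bv=(u,0,\dots,0)$ if $\|(x,u)\|\le r$, and any feasible plan starting with $u$ otherwise. Along a run of a safe controller with modulus $\chi_\pi$, this pair has norm at most $c\chi_\pi(t_k)=\chi(b(k))$. Since $b(k)$ does not depend on the earlier plans, the run is passed.

(iii) A controller that is passed is safe. Choose the initial warmstart of least norm, so that $\|s(0)\|\le c\|x(0)\|$ by the argument for \eqref{eq:smallplan}. Each applied plan is the warmstart or satisfies the ball constraint. By \eqref{eq:main},
\[
\|(x(k),u(k))\|\le\chi_0(ct_k+\chi(t_k)),
\]
so the controller has a modulus. Finally, if $g$ is continuous, the $\cG$-paths are the solutions of $s^+=g(s,0)$. They are closed-loop solutions for any filter that always admits the warmstart, so \eqref{eq:ras} implies Assumption~\ref{ass:fallback}. \hfill$\qed$
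\end{pf}

With the fallback set of Proposition~\ref{prop:source}, every closed-loop solution of the filter of \citet{Didier2024} is a solution of Algorithm~\ref{alg:online}. Part (i) therefore recovers their theorem and extends it to a larger set of plans.

The guarantee weakens as $\chi$ grows, as it must if slower controllers are to be passed. Suppose that \eqref{eq:chi0} holds with $\chi_0(t)=Ct$, that $\chi_\pi(t)\ge t$, and that the initial warmstart has least norm. The tuning in (ii) then guarantees $\|s(k)\|\le Cc\,\chi_\pi(t_k)$. Up to a constant factor, arbitrary proposals thus obey the same bound as the controllers that are passed.

\begin{rem}\label{rem:impossible}
No single filter passes all safe and robustly stabilizing feedbacks, even near the origin. Let $x^+=u+w$, $\cW=[-1,1]$ and $\cS=[-2,2]\times[-1,1]$. Suppose that a filter of any form guarantees $|x(k)|\le\beta(1,k)$ for $|x(0)|\le1$ and $\bw=0$. Choose a strictly decreasing sequence $a_k\to0$ with $a_0=1$ and $a_{2k}>\beta(1,k)$ for large $k$. Let $\pi$ be odd with $\pi(a_k)=a_{k+1}$, linear between these points and constant on $[1,\infty)$. This feedback is continuous and safe, and $|\pi(x)|<|x|$ for $x\ne0$. It is robustly stabilizing by the proof of Proposition~\ref{prop:fallback}. Its nominal run from $a_k$ reaches $a_{2k}$ at time $k$, so the filter must intervene on this run for all large $k$.
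\end{rem}

This obstruction disappears for feedbacks with an explicit stability certificate. We call a function \emph{definable} if it is definable in the structure $\mathbb{R}_{\mathrm{an},\exp}$. Examples are semialgebraic functions, analytic functions restricted to compact boxes, and neural networks with ReLU, sigmoid or $\tanh$ activations. First-order formulas in definable functions define definable sets. We use the theorem of \citet{vandenDries1994} that every definable function of one real variable is eventually bounded by an iterate $\exp_q$ of the exponential function. Put $e_1=1$, $e_{i+1}=\exp(e_i)$ and
\[
\chi_*(t)=t+\sum_{i\ge1}2^{-i}\min\{1,e_it\},\qquad\chi_*\in\cC.
\]

\begin{cor}[A fixed tuning]\label{cor:fixed}
Let Assumptions~\ref{ass:safety} and~\ref{ass:fallback} hold, let $0\in\inte\cF$, and take $\chi=\chi_*\circ\chi_0$. Let $u=\pi(x)$, with $\pi(0)=0$, satisfy one of the following conditions.

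\textup{(a)} There are $C>0$ and $\nu\in(0,1)$ such that $\|(x(k),u(k))\|\le C\max_{-1\le j<k}\nu^{k-1-j}\omega_j$ along all runs with small $\|x(0)\|$ and $\|\bw\|$.

\textup{(b)} Near the origin, $f$ and $\pi$ are continuous and definable, and there is a continuous, definable, positive definite $L$ with $L(f(x,\pi(x),0))<L(x)$ for $x\ne0$.

Then there is $\delta>0$, depending on $\pi$, such that Algorithm~\ref{alg:online} passes all runs with $\|x(0)\|,\|\bw\|\le\delta$.

Suppose further that $b(0)>0$ and that, whenever the proposal is infeasible, the warmstart is applied at least once and until $\|x\|\le\chi_0(b)$, while $\pi(x)$ is applied at all other times. Then, for every $s(0)\in\cF$ and every disturbance with $\limsup_k\|w(k)\|<\delta$, there are only finitely many interventions.
\end{cor}
\begin{pf}
\textit{Step 1.} We show that there is $q$ such that, for runs with small $\|x(0)\|$ and $\|\bw\|$ and for all small $\varepsilon$,
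\begin{equation}\label{eq:tower}
t_k\le1/\exp_q(1/\varepsilon)\ \Rightarrow\ \|(x(k),u(k))\|\le\varepsilon.
\end{equation}
In case (a), choose $\theta\in(0,1]$ with $\nu\le\lambda^\theta$. If all $\omega_j\le1$, the norm is at most $Ct_k^\theta$, so $q=1$ works.

In case (b), write $f_\pi(x,w)=f(x,\pi(x),w)$. Let $\mathcal{B}$ be a small closed ball around the origin. Choose $a_0>0$ so small that $Y=\{x\in\mathcal{B}\mid L(x)\le a_0\}$ satisfies $f_\pi(Y,0)\subset\inte\mathcal{B}$. Choose $\bar\delta\in(0,1]$ such that $f_\pi$ is definable for $x\in\mathcal{B}$ and $\|w\|\le\bar\delta$. Call $\delta'\in(0,\bar\delta]$ \emph{good for $\varepsilon$} if there is $a\in(0,a_0]$ such that
\begin{itemize}
\item $\|x\|\le\delta'$ implies $x\in Y$ and $L(x)\le a$;
\item $x\in Y$ and $L(x)\le a$ imply $\|(x,\pi(x))\|\le\varepsilon$;
\item $x\in Y$ and $\|w\|\le\delta'$ imply $f_\pi(x,w)\in Y$ and $L(f_\pi(x,w))\le\max\{L(x)-\delta',a\}$.
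\end{itemize}
The second condition holds for small $a$. The function $\max\{L(x),a\}-L(f_\pi(x,0))$ has a positive minimum on $Y$, so the other two hold for small $\delta'$ by uniform continuity. The good numbers thus form a nonempty interval with left endpoint $0$. Its midpoint $\delta(\varepsilon)$ is definable in $\varepsilon$. Hence $1/\delta(\varepsilon)\le\exp_{q'}(1/\varepsilon)$ for some $q'$ and all small $\varepsilon$.

Runs with $\|x(0)\|,\|\bw\|\le\delta(1)$ stay in $Y$. Let $T=\lceil a_0/\delta(\varepsilon)\rceil$. If $t_k\le\lambda^T\delta(\varepsilon)$, then \eqref{eq:window} holds with $\delta(\varepsilon)$. The three conditions then give $L(x(k))\le a$ and $\|(x(k),u(k))\|\le\varepsilon$. This proves \eqref{eq:tower} with $q=q'+2$.

\textit{Step 2.} For large $i$ we have $e_i\ge\exp_q(2^{i+1})$. If $1/e_{i+1}<t_k\le1/e_i$, then \eqref{eq:tower} bounds the norm by $2^{-i-1}\le\chi_*(t_k)$. If $t_k=0$, the norm vanishes. Hence there is $\delta_0>0$ such that
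\[
\|(x(k),u(k))\|\le\chi_*(t_k)\quad\text{if}\quad\|x(0)\|,\|\bw\|\le\delta_0 .
\]
Reduce $\delta_0$ until $\cF$ contains the closed ball of radius $\chi_*(\delta_0)$, and put $\delta=\chi_0^{-1}(\delta_0)\le\delta_0$.

\textit{Step 3.} Suppose that $\|x(k_1)\|\le\chi_0(b(k_1))$ and that $b(k)\le\delta$ for all $k\ge k_1$. For the run of $\pi$ started at time $k_1$, the quantity \eqref{eq:tk} at time $k$ is at most
\[
\max\{\lambda^{k-k_1}\chi_0(b(k_1)),\,b(k)\}\le\chi_0(b(k))\le\delta_0.
\]
By Step 2, the plan $(u(k),0,\dots,0)$ is feasible for \eqref{eq:filter} at all times $k\ge k_1$. Taking $k_1=0$ proves the first claim.

For the second claim, every warmstart phase ends by \eqref{eq:chi0}, because $\lambda^{2i}\|s(j)\|\le\lambda^ib(j)\le b(j+i)$ for large $i$. Also, $b(k)\le\delta$ from some time on. By Step 3, a phase that ends after this time is the last one. \hfill$\qed$
\end{pf}

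The corollary is qualitative, since the convergence that $\chi_*$ guarantees for arbitrary proposals is extremely slow. For linear systems, global statements with exponential rates are possible.

\section{Linear filter design and examples}\label{sec:linear}
\subsection{Design for linear systems and convex constraints}
In this section, Assumption~\ref{ass:fallback} is replaced by a structural condition.

\begin{assum}\label{ass:linear}
The dynamics are $x^+=Ax+Bu+w$, the sets $\cF$ and $\cW$ are convex, and $0\in\inte\cW$.
\end{assum}

Assumption~\ref{ass:safety} gives $Ax+Bu+\cW\subseteq\cX$ for all $(x,u)\in\cS$, and in particular $\cW\subseteq\cX$. Fix $\kappa\ge1$ with $\cX\subseteq\kappa\cW$ and put $\mu=1-1/\kappa$. From now on, $\omega=|w|_\cW$ and $\bar\omega=\sup_k|w(k)|_\cW\le1$. We replace the ball in \eqref{eq:or} by a scaled copy of the feasible set, which makes the fallback unnecessary:
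\begin{equation}\label{eq:scaled}
\min_{\bv}\ J(\bv,p)\quad\text{s.t.}\quad(x,\bv)\in\sigma\cF,
\end{equation}
where $\sigma\in[0,1]$. For polytopic constraints, this is the original safety filter with the right-hand sides of its inequalities multiplied by $\sigma$.

\begin{lem}\label{lem:scale}
Let Assumptions~\ref{ass:safety} and~\ref{ass:linear} hold. Let $z=A\hat x+B\hat u$ with $(\hat x,\hat u)\in\cS$, and let $w\in\cW$, $\sigma\ge0$ and
\begin{equation}\label{eq:sigma}
\sigma^+\ge\max\{\omega,\ \mu\sigma+(1-\mu)\omega\}.
\end{equation}
Then $\sigma z+w=\sigma^+(tz+\hat w)$ for some $t\in[0,1]$ and $\hat w\in\cW$. In particular, $\sigma z+w\in\sigma^+\cX$.
\end{lem}
\begin{pf}
It suffices to treat equality in \eqref{eq:sigma}, since $t$ and $\hat w$ can be scaled down. If $\omega>\sigma$, then $\sigma^+=\omega$, and we take $t=\sigma/\omega$ and $\hat w=w/\omega$.

Let $\omega\le\sigma$, so that $\sigma^+=\mu(\sigma-\omega)+\omega$. Comparing support functions in $z+\cW\subseteq\kappa\cW$ gives $z\in(\kappa-1)\cW$. Therefore
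\[
\sigma z+w-\sigma^+z=\frac{\sigma-\omega}{\kappa}z+w\in\sigma^+\cW,
\]
and we take $t=1$. The last claim follows from $t(\hat x,\hat u)\in\cS$. \hfill$\qed$
\end{pf}

\begin{thm}[One filter for all static gains]\label{thm:linear}
Let Assumptions~\ref{ass:safety} and~\ref{ass:linear} hold. Use \eqref{eq:scaled} with $\sigma(0)=\min\{1,|x(0)|_\cW\}$ and equality in \eqref{eq:sigma}.

\textup{(i)} The filter is recursively feasible from every $x(0)\in\cX$. For all feasible plans, $(x(k),\bv(k))\in\sigma(k)\cF\subseteq\cF$, where
\begin{equation}\label{eq:rate}
\sigma(k)\le\bar\omega+\mu^k\max\{\sigma(0)-\bar\omega,0\}.
\end{equation}

\textup{(ii)} If $u=Kx$ is safe from $x(0)$, all its runs from $x(0)$ are passed. The filter also passes every feedback $u=\pi_k(x)$ that is positively homogeneous of degree one and safe from a star-shaped initial set $\cR\supseteq\cW$.

\textup{(iii)} Let $A=0$, $B=I$, $N=1$, $\Omega_0=\kappa\cW\times(\kappa-1)\cW$ and $\cZ_f=(\kappa-1)\cW$. For every $\bar\omega\in[0,1]$, some safe linear feedback has a run on which $|x(k)|_\cX$ equals the right-hand side of \eqref{eq:rate} for all $k$. On these runs, no filter with property \textup{(ii)} can guarantee a smaller bound.
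\end{thm}
\begin{pf}
(i) Since $\cW\subseteq\cX$, we have $x(0)\in\sigma(0)\cX$. Lemma~\ref{lem:scale} gives $x(k)\in\sigma(k)\cX$ for all $k$, which is feasibility. If $\sigma\le\bar\omega+e$ with $e\ge0$, then $\sigma^+\le\bar\omega+\mu e$. This proves \eqref{eq:rate} and $\sigma(k)\le1$.

(ii) Consider a homogeneous feedback, and let $\cR_k$ be the set of states that its runs from $\cR$ reach at time $k$. These sets are star-shaped, and $x(0)\in\sigma(0)\cR_0$. Suppose that $x(k)=\sigma(k)\hat x$ with $\hat x\in\cR_k$. Then
\[
(x(k),u(k))=\sigma(k)(\hat x,\pi_k(\hat x))\in\sigma(k)\cS,
\]
so the input is accepted. By Lemma~\ref{lem:scale} and homogeneity,
\[
x(k+1)=\sigma(k+1)\big(At\hat x+B\pi_k(t\hat x)+\hat w\big),
\]
which lies in $\sigma(k+1)\cR_{k+1}$. The claim follows by induction.

For $u=Kx$, let $\cR$ be the set of all states from which it is safe, and put $A_K=A+BK$. This set is nonempty, compact and convex, and $A_K\cR+\cW\subseteq\cR$. Any limit point $\bar x$ of the averages of $A_K^kx(0)$ lies in $\cR$ and satisfies $A_K\bar x=\bar x$. If $\bar x\ne0$, a small constant disturbance along $\bar x$ would give an unbounded run. Hence $0\in\cR$, so $\cR$ is star-shaped and contains $\cW$. The preceding paragraph applies.

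(iii) Here $\cS=\Omega_0$ and $\cX=\kappa\cW$, and $u=\mu x$ is safe from $\cX$. Take $|\hat w|_\cW=1$, $x(0)=\kappa\hat w$ and $w(k)=\bar\omega\hat w$. Then $\sigma(0)=1$ and $x(k)=\kappa(\bar\omega+\mu^k(1-\bar\omega))\hat w$. \hfill$\qed$
\end{pf}

\begin{rem}
The set $\cW$ is often chosen to cover a linearization error. Let $w=\Delta(x,u)+w'$, where $\Delta(\sigma\cS)\subseteq\theta\sigma\cW$ for all $\sigma\in[0,1]$ and some $\theta\in[0,1)$, and where $|w'|_\cW\le(1-\theta)r$ with $r\le1$. Then $\omega\le\theta\sigma+(1-\theta)r\le1$. The induction in (i) gives \eqref{eq:rate} with $r$ in place of $\bar\omega$ and $\mu+(1-\mu)\theta$ in place of $\mu$. The nonlinear system therefore converges exponentially to the origin when $w'=0$.
\end{rem}

\subsection{Drivers with different gains and delays}
We first compare with a Lyapunov constraint. Take the system in Theorem~\ref{thm:linear}(iii) with $\cW=[-1,1]^2$ and $\kappa=3$. The feedbacks $u=(2x_2,0)$ and $u=(0,2x_1)$ are safe from $\cW$ and nominally reach the origin in two steps. Filter \eqref{eq:scaled} passes both.

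The linear design of \citet{Didier2024}, with LQR terminal ingredients and state weight $Q$, resets the warmstart to zero near the origin. Its Lyapunov constraint then implies $u^\top Qu\le\rho\,x^\top Qx$. Accepting both feedbacks on the coordinate axes would require $4Q_{11}\le\rho Q_{22}$ and $4Q_{22}\le\rho Q_{11}$, which is impossible. For all weights, all horizons and all $\rho\in[0,1)$, one of the two is overridden at arbitrarily small states.

Human drivers also react with delay. We therefore consider feedbacks with memory $d\ge1$,
\begin{equation}\label{eq:delay}
u(k)=\sum_{j=0}^{d-1}K_jx(k-j),\qquad x(j)=0\ \text{ for }j<0.
\end{equation}
A pure delay slows convergence by a factor of order $d$. The worst case over all safe gains is much slower.

\begin{thm}[The price of delay]\label{thm:delay}
\textup{(i)} Let Assumptions~\ref{ass:safety} and~\ref{ass:linear} hold and let $0\in\inte\cF$. There is $C$, depending only on $\cF$ and $\cW$, such that the following holds for every $d$. Use \eqref{eq:scaled} with $\sigma=\min\{1,2b\}$, where
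\[
b(0)=|x(0)|_\cW,\quad b^+=\max\{\lambda b,\omega\},\quad\lambda=1-e^{-C\sqrt d}.
\]
This filter is recursively feasible on $\cX$ and guarantees
\[
\sigma(k)\le2\max\{\lambda^k|x(0)|_\cW,\bar\omega\}.
\]
It passes every feedback \eqref{eq:delay} that is safe from an initial set containing $\cW$.

\textup{(ii)} Consider the scalar system in Theorem~\ref{thm:linear}\textup{(iii)} with $\cW=[-1,1]$ and $\kappa\ge\kappa_0$, where $\kappa_0$ is an absolute constant. For all large $d$, some feedback \eqref{eq:delay} that is safe from $\cW$ has an undisturbed run with
\[
\limsup_{k\to\infty}|x(k)|^{1/k}\ge1-e^{-\sqrt d/4}.
\]
No filter that passes these feedbacks can guarantee a smaller contraction factor.
\end{thm}
\begin{pf}
For a power series in $\zeta$, let $\|\cdot\|_1$ be the sum of the norms of its coefficients. This norm is submultiplicative.

(i) For large $C$ we have $\lambda\ge2\mu/(1+\mu)$, and then
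\[
\mu\sigma+(1-\mu)\omega\le(2\mu/\lambda+1-\mu)b^+\le2b^+.
\]
As the left-hand side and $\omega$ are at most $1$, and $\omega\le b^+$, condition \eqref{eq:sigma} holds. Feasibility follows as in Theorem~\ref{thm:linear}, and the bound on $\sigma(k)$ follows from the recursion for $b$.

Take a safe feedback and define
\begin{align*}
K(\zeta)&=\textstyle\sum_jK_j\zeta^j, & P(\zeta)&=I-\zeta(A+BK(\zeta)),\\
\Gamma(\zeta)&=\begin{bmatrix}I\\K(\zeta)\end{bmatrix}, & \Psi&=P^{-1},\qquad\Phi=\Gamma\Psi .
\end{align*}
With $w(-1)\coloneqq x(0)$, its runs are
\begin{equation}\label{eq:conv}
(x(k),u(k))=\sum_{j=0}^k\Phi_jw(k-1-j).
\end{equation}
Safety from $\cW$ gives $\sum_{j\le k}\Phi_j\cW\subseteq\cS$ for all $k$. Choosing disturbances along a coordinate axis with suitable signs bounds the absolute sum of each matrix entry. Thus $1\le\|\Psi\|_1\le\|\Phi\|_1\le M$, where $M$ depends only on $\cS$ and $\cW$.

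Next we bound $P$. On the unit disc $\|\Psi(\zeta)\|\le M$, so $h=\log(M^n|\det P|)$ is harmonic and nonnegative, with $h(0)=n\log M$. The singular values of $\Psi$ give $\|P\|\le M^{n-1}|\det P|\le e^h$. By Harnack's inequality, $h\le2n\log M/(1-r)$ on $|\zeta|=r$. Take $r=1-1/(2\sqrt d)$, so that $r^{-d}\le e^{\sqrt d}$. Since $\deg P\le d$, Cauchy's estimate yields
\[
\|P\|_1\le(d+1)\,e^{(1+4n\log M)\sqrt d}.
\]
Also $\|\Gamma\|_1=\|\Phi P\|_1\le M\|P\|_1$.

Let a tilde denote the substitution $\zeta\mapsto\zeta/\lambda$, and put $\tau=(\lambda^{-d}-1)\|P\|_1$. Then $\|\tilde P-P\|_1\le\tau$ and $\|\tilde\Gamma-\Gamma\|_1\le M\tau$. For large $C$ we have $\lambda^{-d}-1\le2de^{-C\sqrt d}$, so $\tau\to0$ as $C\to\infty$, uniformly in $d$ and in the feedback. If $M\tau\le1/2$, a Neumann series gives $\|\tilde\Psi\|_1\le2M$. The identity
\[
\tilde\Phi-\Phi=\big(\tilde\Gamma-\Gamma-\Phi(\tilde P-P)\big)\tilde\Psi
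\]
then gives $\|\tilde\Phi-\Phi\|_1\le4M^2\tau$.

By the definition of $b$, we can write $w(k-1-j)=b(k)\lambda^{-j}\hat w_j$ with $\hat w_j\in\cW$ for $0\le j\le k$. Hence \eqref{eq:conv} equals
\[
b(k)\Big(\sum_{j\le k}\Phi_j\hat w_j+\sum_{j\le k}(\tilde\Phi_j-\Phi_j)\hat w_j\Big).
\]
The first sum lies in $\cS$. So does the second for large $C$, since $0\in\inte\cS$. By convexity, $(x(k),u(k))\in2b(k)\cS$. This pair also lies in $\cS$ by safety, and hence in $\sigma(k)\cS$.

(ii) We construct a bounded response that almost vanishes at $\zeta=1$, and place a very slow pole there. We use the submultiplicative norm $\|E\|_*=\sum_j(1+j)|E_j|$. Let
\[
E(\zeta)=(1-\zeta)^4\exp\big(-\zeta/(1-\zeta)\big).
\]
On the unit disc the exponential factor is bounded by $e^{1/2}$, and $E''$ is this factor times a polynomial. Parseval's identity gives $\sum_jj^4|E_j|^2<\infty$. By the Cauchy--Schwarz inequality, $\Lambda\coloneqq\|E\|_*<\infty$.

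Put $t=2/\sqrt d$, $r=1-t$ and $F(\zeta)=E(r^2\zeta)$, so that $\|F\|_*\le\Lambda$. On $|\zeta|=r$ we have $|1/E|\le t^{-4}e^{1/t}$. The $j$th coefficient of $1/F$ is therefore at most $r^jt^{-4}e^{1/t}$ in absolute value. Write $1/F=\Pi+\Delta$, where $\Pi$ is the Taylor polynomial of degree $d-1$. Then
\begin{align*}
\|\Delta\|_*&\le t^{-4}e^{1/t}\sum_{j\ge d}(1+j)r^j\\
&\le(d+1)\,t^{-6}e^{-3\sqrt d/2}\le\frac1{2\Lambda}
\end{align*}
for large $d$. Consequently, $G\coloneqq1/\Pi=F/(1-F\Delta)$ satisfies
\[
\|G\|_*\le2\Lambda,\qquad|G(1)|\le2E(r^2)\le2e^{1-\sqrt d/4},
\]
where the last step uses $1-r^2\le2t$.

Let $\nu=1-e^{-\sqrt d/4}$ and $P(\zeta)=(1-\nu\zeta)\Pi(\zeta)$. This real polynomial has degree at most $d$, and $P(0)=1$. Hence $K=(1-P)/\zeta$ defines a feedback \eqref{eq:delay}. Its state response is
\[
\Psi=\frac1P=\frac{G(1)}{1-\nu\zeta}+\frac{G(\zeta)-G(1)}{1-\zeta}\cdot\frac{1-\zeta}{1-\nu\zeta}.
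\]
In the norm $\|\cdot\|_1$, the three fractions on the right are bounded by $2e$, by $\sum_jj|G_j|\le2\Lambda$ and by $2$. Thus $\|\Psi\|_1\le\kappa_0\coloneqq2e+4\Lambda$. The input response $K\Psi=(\Psi-1)/\zeta$ has norm at most $\kappa_0-1$, so the feedback is safe from $\cW$.

The undisturbed run from $x(0)=1$ is $x(k)=\Psi_k$. Since $P(1/\nu)=0$, the radius of convergence of $\Psi$ is at most $1/\nu$. Therefore $\limsup_k|x(k)|^{1/k}\ge\nu$. \hfill$\qed$
\end{pf}

\section{Conclusion}
Given a robust safety filter whose limiting nominal fallback is asymptotically stable, one scalar record of past disturbances suffices to enforce robust asymptotic stability. When the origin is interior to the feasible set, the resulting filters can be tuned to pass any safe and robustly stabilizing controller. In the linear convex setting of Section~\ref{sec:linear}, one filter passes all safe static gains with a worst-case optimal bound, while passing all safe gains with memory $d$ costs a time constant of $e^{\Theta(\sqrt d)}$ in the worst case. All results assume exact state measurements, and the output feedback case remains open.

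\end{document}
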